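# Nested Relax-and-Round for Multi-Coverage Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relax-and-round algorithms approximate maximum $c$-multi-coverage to the optimal ratio $\alpha_c=1-c^ce^{-c}/c!$, but for one budget at a time. The greedy algorithm reaches only $1-1/e$, but it returns one ranking that serves every budget. We ask whether a single polynomial-time ranking can attain $\alpha_c-o(1)$ at all budgets $k$, with the error vanishing as $k$ grows. Assuming $\mathrm P\ne\mathrm{NP}$, the answer is yes if and only if $c\le3$. Our algorithm is deterministic and mixes the LP solutions of all budgets along an exponentially falling price. When items may be selected repeatedly, we characterize the optimal polynomial-time ratio for every $c$.

## 1 Introduction

Data selection is often done before the training budget is known. A dataset is ordered once, and each later user keeps as long a prefix as they can afford. The greedy algorithm fits this workflow because its solutions are nested. The relax-and-round methods of Barman et al. [2, 3], recently accelerated by Fahrbach, Liaee, and Zadimoghaddam [9], have better guarantees, but their solutions for different budgets can be unrelated. We study whether both advantages are available at once.

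**Definition 1.1 (Multi-coverage).** Fix an integer $c\ge1$. Given a bipartite graph $G=(L,R,E)$ with $|L|=n$ and weights $w_j\ge0$ for $j\in R$, let
$$C(S):=\sum_{j\in R}w_j\min(c,|S\cap N(j)|),\qquad \mathrm{OPT}_k:=\max_{S\subseteq L,\ |S|\le k}C(S).$$

**Definition 1.2 (Ranking ratio).** A *ranking* is an ordering of $L$, and $S_k$ is its prefix of length $k$. An algorithm has *ranking ratio* $\rho$ if for every $\varepsilon>0$ there is a $k_0$, independent of the input, such that $C(S_k)\ge(\rho-\varepsilon)\mathrm{OPT}_k$ for all $k_0\le k\le n$.

In the variant *with repetition*, the input includes a horizon $K$ in unary and the output is a sequence of $K$ left nodes. Both $C$ and $\mathrm{OPT}_k$ count multiplicities, and $k$ ranges up to $K$.

The single-budget problem is understood. Its threshold is the Poisson concavity ratio of the reward $\min(x,c)$.

**Theorem 1.3 (Barman et al. [2, 3]).** *For a given budget, $c$-multi-coverage has a polynomial-time $\alpha_c$-approximation, where $\alpha_c=1-c^ce^{-c}/c!$. Any larger constant ratio is NP-hard.*

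Greedy has ranking ratio $1-1/e$ [12], and this does not improve with $c$ (see [3, Section 1.1] and [9, Theorem 6.1]). Our main result determines when a ranking can match Theorem 1.3.

**Theorem 1.4.** *For $c\le3$, a deterministic polynomial-time algorithm has ranking ratio $\alpha_c$. For each $c\ge4$, there is a constant $\rho_c<\alpha_c$ such that no polynomial-time algorithm has ranking ratio above $\rho_c$, unless $\mathrm P=\mathrm{NP}$.*

**Table 1.** Polynomial-time guarantees. Here $\alpha_2\approx0.729$ and $\alpha_3\approx0.776$, and $\rho_c$ is given in Definition 5.1.

| Algorithm | One ranking | Ratio | NP-hard above |
|---|---|---|---|
| Greedy [12] | yes | $1-1/e$ | |
| Relax-and-round [2, 3, 9] | no | $\alpha_c-\varepsilon$ | $\alpha_c$ |
| This paper, $c\le3$ | yes | $\alpha_c$ | $\alpha_c$ |
| This paper, $c\ge4$ | yes | $\max(\alpha_3,\alpha_c\rho_c)$ | $\rho_c<\alpha_c$ |
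| This paper, with repetition | yes | $\rho_c$ | $\rho_c$ |

### 1.1 Our contributions

- *An optimal ranking for $c\le3$.* We buy LP solutions of increasing size as a price falls. The analysis reduces all instances and budgets to one inequality in one variable (Section 4).

- *Saturated items.* A mixture of LP solutions may request an item more than once. We bound the value lost by truncating it in terms of the budget that truncation saves (Section 3).

- *Optimal ratios with repetition.* We define a scheduling game with value $\rho_c$. Beating $\rho_c$ is NP-hard in both variants, and $\rho_c$ is attainable with repetition (Theorem 5.2).

- *The threshold.* We prove that $\rho_c=\alpha_c$ exactly when $c\le3$ (Theorem 5.3).

A calculation with two budgets explains the threshold. Let $\psi_c(y)=\mathbb E[\min(c,\mathrm{Pois}(cy))]/c$. A small budget can force the ranking to commit to a solution that the optimum for a large budget does not use. At the large budget, this commitment gains $\psi_c(2)-\psi_c(1)$ through extra coverage and loses $\psi_c'(1)^2$ through the items it displaces. The loss overtakes the gain at $c=4$:

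| $c$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\psi_c(2)-\psi_c(1)$ | 0.233 | 0.216 | 0.197 | 0.180 |
| $\psi_c'(1)^2$ | 0.135 | 0.165 | 0.179 | 0.188 |

Our ratios carry an additive error $O(k^{-1/5})$, so they say nothing about small budgets. For $c\ge4$, we do not have a closed form for $\rho_c$, and we leave open whether it is attainable without repetition.

### 1.2 Related work

**Concave coverage.** Barman, Fawzi, Ghoshal, and Gürpınar [3] obtained the ratio $\alpha_c$, and Barman, Fawzi, and Fermé [2] extended it to all concave rewards. We use their comparison of Bernoulli sums with Poisson variables. Concave objectives obtained by Poisson rounding also appear in Dughmi et al. [8]. Our basic hardness gadget is Feige's partition system [10], in the form used in [2, 7]. The new step is to compose gadgets of different sizes.

**Incremental maximization.** Bernstein et al. [4] give a general framework for orderings that compete at every cardinality. Bienkowski et al. [5] achieve a ratio of about $1/1.373\approx0.728$ at every budget for all monotone submodular functions. Their algorithm is not required to be efficient, since beating $1-1/e$ in that generality is NP-hard [10]. Concatenating solutions of growing size is standard [4, 11], as is using Lagrangian solutions across budgets [1]. To attain $\alpha_c$, we need a way of combining solutions that loses no further constant factor.

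## 2 Preliminaries

**Notation.** Logarithms are natural and $a^+=\max(a,0)$. For a vector $\mathbf x\ge0$, write $\mathbf x(A)=\sum_{i\in A}x_i$ and $|\mathbf x|=\mathbf x(L)$. We assume $C$ is not identically zero.

**Poisson curves.** For an integer $d\ge1$, let
$$\psi_d(y):=\frac{\mathbb E[\min(d,\mathrm{Pois}(dy))]}d,\qquad\text{so that}\qquad\psi_d'(y)=\Pr(\mathrm{Pois}(dy)\le d-1).$$
Each $\psi_d$ is increasing and strictly concave, with $\psi_d(y)\le\min(1,y)$ and $\psi_d(1)=\alpha_d$. Put $\sigma_d:=\psi_d'(1)$. Jensen's inequality gives $\psi_d\le\psi_{d+1}$, because the mean of $d+1$ independent $\mathrm{Pois}(y)$ variables is the average of their leave-one-out means.

**LP relaxation.** Extend $C$ by $C(\mathbf x):=\sum_jw_j\min(c,\mathbf x(N(j)))$. Let $\mathbf x^{(k)}$ maximize $C(\mathbf x)$ over $\mathbf x\in[0,1]^n$ with $|\mathbf x|=k$, and let $v_k\ge\mathrm{OPT}_k$ be its value. Since $C$ is concave and monotone, the increments $B_k:=v_k-v_{k-1}$ are nonnegative and nonincreasing. For all $a,p\ge0$,
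$$a\,v_t\le pt+\sum_k(aB_k-p)^+.\tag{1}$$

**Multilinear extension.** Let $F(\mathbf x)$ be the expected value of $C$ when each $i$ is selected independently with probability $x_i$. By [2, Lemma 2.2], every concave $f$ satisfies
$$\mathbb E\Big[f\Big(\sum_i\mathrm{Ber}(x_i)\Big)\Big]\ge\mathbb E\Big[f\Big(\mathrm{Pois}\Big(\sum_ix_i\Big)\Big)\Big].\tag{2}$$
Define $P(\mathbf x):=\sum_jw_j\,c\,\psi_c(\mathbf x(N(j))/c)$. Since $\psi_c(y)\ge\alpha_c\min(1,y)$, we have $F\ge P\ge\alpha_cC$ on $[0,1]^n$.

## 3 Mixing LP solutions across budgets

We first bound the value of a mixture of LP solutions using only the numbers $B_k$.

**Definition 3.1.** Given *levels* $y_1\ge\dots\ge y_n\ge y_{n+1}=0$, define the mixture, its truncation, and its surrogate value by
$$\mathbf X:=\sum_k(y_k-y_{k+1})\mathbf x^{(k)},\qquad x_i:=\min(1,X_i),\qquad W_r(\mathbf y):=\sum_kB_k\psi_r(y_k).$$
Note that $|\mathbf X|=\sum_ky_k$.

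**Lemma 3.2.** *The surrogate has the following properties.*

- *Mixture.* $P(\mathbf X)\ge W_c(\mathbf y)$. *This also holds for the LP without the constraints $x_i\le1$.*
- *Truncation.* $F(\mathbf x)\ge\alpha_cW_c(\mathbf y)$.
- *Saved budget. If $r\in\{2,3\}$, $r\le c$, and $p>0$, then*
$$F(\mathbf x)\ge W_r(\mathbf y)-p\,(|\mathbf X|-|\mathbf x|)-\sum_k(B_k/8-p)^+.\tag{3}$$

*Proof sketch.* The first two properties follow from concavity. For (3), we show that a saturated item $i$ costs each neighbor at most $\frac18\min(1,X_i-1)$ units of coverage. The total loss is at most one eighth of an average of values $C(Z)$, over sets $Z$ of average size at most $|\mathbf X|-|\mathbf x|$. We then apply (1). The full proof is in Appendix A. ∎

## 4 Algorithm

At price $p$, an LP solution $\mathbf x^{(k)}$ with $B_k\ge p>B_{k+1}$ maximizes the profit $v_k-pk$. Our algorithm lets the price decay at rate $\mu$ and continuously adds the most profitable solution to the mixture. It then rounds the entire path at once.

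**Algorithm 1** (`NestedRelaxAndRound`, for $c\ge2$).

1. Set $r\gets\min(c,3)$ and $\mu\gets-\log\sigma_r$.
2. Compute $\mathbf x^{(k)}$ and $B_k$ for $k=1,\dots,n$.
3. For $p>0$, let $\mathbf x(p)$ be the truncated mixture with levels $y_k(p)=\frac1\mu\log\max(1,B_k/p)$.
4. For $t=1,\dots,n$, let $\bar{\mathbf x}(t)$ be the point of this path with mass $t$. If there is none, use the endpoint as $p\to0$.
5. Round $\bar{\mathbf x}(1),\dots,\bar{\mathbf x}(n)$ to a ranking using Lemma 4.4.

**Theorem 4.1.** *Algorithm 1 runs in deterministic polynomial time. Its ranking satisfies, for all $k\le n$,*
$$C(S_k)\ge\big(\alpha_{\min(c,3)}-O(k^{-1/5})\big)\,\mathrm{OPT}_k.$$

### 4.1 The price path

**Lemma 4.2.** *Let $r\in\{2,3\}$ and $\mu=-\log\sigma_r$. For every $y\ge0$, with $u=e^{-\mu y}$,*
$$\psi_r(y)\ge yu+(\alpha_r-u)^++(1/8-u)^+.$$

*Proof sketch.* The choice of $\mu$ makes the two sides tangent at $y=1$. The main step is that $e^{\mu y}(\psi_r(y)-\alpha_r)$ is convex. See Appendix B.1. ∎

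**Lemma 4.3.** *The points $\bar{\mathbf x}(t)$ are coordinatewise nondecreasing in $t$, and $F(\bar{\mathbf x}(t))\ge\alpha_rv_t$.*

*Proof.* With $B_{n+1}=0$, the coefficient of $\mathbf x^{(k)}$ in the mixture is
$$\frac1\mu\log\frac{\max(B_k,p)}{\max(B_{k+1},p)}.$$
It is continuous and does not decrease as $p$ falls. So the path is continuous and monotone, and it starts at $\mathbf x(B_1)=\mathbf 0$.

For every $k$,
$$B_k\psi_r(y_k)\ge py_k+(\alpha_rB_k-p)^++(B_k/8-p)^+.\tag{4}$$
If $B_k\ge p$, this is Lemma 4.2 with $u=p/B_k$. Otherwise both sides vanish. Summing (4) and substituting into (3) gives
$$F(\mathbf x(p))\ge p\,|\mathbf x(p)|+\sum_k(\alpha_rB_k-p)^+.$$
When $|\mathbf x(p)|=t$, the right side is at least $\alpha_rv_t$ by (1).

Finally, let $k^*$ be the last index with $B_{k^*}>0$. Once $p\le B_{k^*}$, only the coefficient of $\mathbf x^{(k^*)}$ changes, and it tends to infinity. The path therefore becomes constant and equals $1$ on the support of $\mathbf x^{(k^*)}$. At this endpoint, $F\ge v_{k^*}=v_n$. ∎

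### 4.2 Rounding

**Lemma 4.4.** *Let $K\le n$, and let $\bar{\mathbf x}(1)\le\dots\le\bar{\mathbf x}(K)$ be rational points of $[0,1]^n$ with $|\bar{\mathbf x}(t)|\le t$ and $F(\bar{\mathbf x}(t))\ge\rho v_t$. In deterministic polynomial time, one can find a ranking with $C(S_k)\ge(\rho-O(k^{-1/5}))v_k$ for all $k\le K$.*

*Proof sketch.* One random threshold per item produces nested sets. Adding a few greedy items makes all marginal gains small, so the values and sizes of these sets concentrate. We derandomize using second moments. See Appendix B.2. ∎

### 4.3 Analysis: Combining the pieces

*Proof of Theorem 4.1.* The guarantee follows from Lemmas 4.3 and 4.4, once we account for precision.

The path is $(n/\mu)$-Lipschitz in $\ell_1$ as a function of $\log p$. It is constant once $\log p\le\log B_{k^*}-\mu/x_{\min}$, where $x_{\min}$ is the least positive coordinate of $\mathbf x^{(k^*)}$. Polynomially many bisection steps on $\log p$ therefore give rational lower approximations to each $\bar{\mathbf x}(t)$ with $\ell_1$ error at most $1/n$. Taking running coordinatewise maxima keeps them monotone.

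Every partial derivative of $F$ is at most $v_1\le v_t$. So the ratio drops by at most $1/n$, which the error term absorbs. ∎

## 5 Approximation ratios

The price path is one way to choose the levels. Optimizing over all choices gives the following game.

**Definition 5.1.** Let $\mathbf B$ be any finite sequence $1=B_1\ge\dots\ge B_K\ge0$, and put $v_t=B_1+\dots+B_t$. A *schedule* consists of numbers $\theta_l(t)\ge0$ for $l,t\in\{1,\dots,K\}$ that are nondecreasing in $t$. Its levels $y_k(t):=\sum_{l\ge k}\theta_l(t)$ must satisfy $\sum_ky_k(t)\le t$. Define
$$\mathrm{val}_c(\mathbf B):=\max_{\theta}\ \min_{t\le K}\ \frac1{v_t}\sum_kB_k\psi_c(y_k(t)),\qquad\rho_c:=\inf_{\mathbf B}\mathrm{val}_c(\mathbf B).$$

The maximum exists by compactness. Taking $K=1$ shows that $\rho_c\le\alpha_c$.

**Theorem 5.2.** *Fix $c\ge1$. There are deterministic polynomial-time algorithms with ranking ratio $\rho_c$ with repetition and $\alpha_c\rho_c$ without repetition. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ranking ratio above $\rho_c$ in either variant.*

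*Proof sketch.* The algorithms compute the best schedule for the LP increments of the input. For hardness, we build an instance from $K$ gadgets of sizes proportional to $1,\dots,K$. On a NO instance, every ranking induces a schedule whose surrogate value nearly bounds the ranking's value from above. See Appendix C. ∎

**Theorem 5.3.** *We have $\rho_c=\alpha_c$ for $c\le3$ and $\rho_c<\alpha_c$ for $c\ge4$.*

*Proof.* Write $\psi,\alpha,\sigma$ for $\psi_c,\alpha_c,\sigma_c$.

**Case $c\le3$.** Use the levels $y_k(p)$ with $\mu=-\log\sigma$, choosing $p$ at time $t$ so that $\sum_ky_k(p)=t$. This is a schedule, by the proof of Lemma 4.3. Inequality (4) without its last term, together with (1), gives $\sum_kB_k\psi(y_k)\ge\alpha v_t$. For $c=1$, we have $\mu=1$, and the required inequality $1-u\ge yu+(\alpha-u)^+$ follows from $e^y\ge1+y$ and $ye^{-y}\le1/e$.

**Case $c\ge4$.** We first show that
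$$\psi(2)-\alpha<\sigma^2.\tag{5}$$
For $c=4$, the left side is $\frac{32}3e^{-4}-\frac{133}3e^{-8}<0.181$, and the right side is $(\frac{71}3e^{-4})^2>0.187$.

For $c\ge5$, the left side is below $1-\alpha_5<0.176$, so it suffices that $\sigma_c$ increases with $c$. The function $\pi(x)=\Pr(\mathrm{Pois}(x)=c)$ is maximized at $x=c$, and hence
$$\sigma_{c+1}-\sigma_c=\pi(c)-\int_c^{c+1}\pi(x)\,dx\ge0.$$

The function $D(y):=\psi(y)-\alpha-\sigma^2(y-1)$ is concave, with $D(1)=0$ and $D(2)<0$ by (5). Choose $K\ge2$ so that $D<0$ on $[2-1/K,\infty)$. Let $\mathbf B=(1,\sigma,\dots,\sigma)$ have length $K$, and suppose some schedule has value at least $\alpha$.

At time $1$, its surrogate value is at most $\psi(y_1)+\sigma(1-y_1)$. By strict concavity, this is below $\alpha$ unless $y_1=1$. Then all other levels vanish, so $\theta_1(1)=1$.

At time $K$, we may increase $\theta_K(K)$ until $\sum_ky_k=K$. Let $\bar y=(K-y_1)/(K-1)$ be the mean of $y_2,\dots,y_K$. Since $\theta_1(K)\ge1$, we have $y_1\ge1+\bar y$, and thus $y_1\ge2-1/K$. Bounding $\psi$ by its tangent at $1$ gives
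$$\sum_kB_k\psi(y_k)\le\psi(y_1)+\sigma(K-1)\big(\alpha+\sigma(\bar y-1)\big)=\alpha v_K+D(y_1)<\alpha v_K.$$
This is a contradiction. Since the maximum over schedules is attained, $\mathrm{val}_c(\mathbf B)<\alpha$. ∎

Theorem 1.4 now follows from greedy for $c=1$, from Theorem 4.1 for $c\in\{2,3\}$, and from Theorems 5.2 and 5.3 for $c\ge4$.

## A Analysis for Section 3

### A.1 Properties of the Poisson curves

We use the formulas
$$\psi_1(y)=1-e^{-y},\qquad\psi_2(y)=1-(1+y)e^{-2y},\qquad\psi_3(y)=1-(1+2y+\tfrac32y^2)e^{-3y}.$$

**Lemma A.1.** *Let $r\in\{2,3\}$.*

1. *For $X\ge1$, we have $\psi_r(X)\le\frac78+\frac18\min(1,X-1)$.*
2. *For $d\ge1$ and $y\ge0$, we have $d(\psi_r(y)-\psi_d(y))\le(r-d)^+/8$.*

*Proof.* For part 1, $\psi_r$ lies below the tangent to $\psi_3$ at $1.6$. Since $\psi_3(1.6)=0.9338\ldots$ and $\psi_3'(1.6)=0.1425\ldots$, this tangent is below $7/8$ at $X=1$ and below $1$ at $X=2$. This handles $X\le2$, and $\psi_r\le1$ handles the rest.

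For part 2, it suffices to show $\psi_2-\psi_1\le1/8$ and $\psi_3-\psi_2\le1/16$. Both differences increase on $[0,1]$. Indeed, there $e^y\le1+y+\frac34y^2$, which gives $e^y\le1+2y$ and $(1+2y)e^y\le1+3y+\frac92y^2$.

For $y\ge1$, put $a=1+y\ge2$ and $u=e^{-y}$. Then $1+2y+\frac32y^2\ge\frac98a^2$. Maximizing over $u\ge0$,
$$\psi_2-\psi_1=u-au^2\le\frac1{4a}\le\frac18,\qquad\psi_3-\psi_2\le au^2-\frac98a^2u^3\le\frac{256}{2187a}<\frac1{16}.\qquad∎$$

### A.2 Proof of Lemma 3.2

Let $\boldsymbol\xi(z)=\mathbf x^{(k)}$ for $y_{k+1}\le z<y_k$, and $\boldsymbol\xi(z)=\mathbf 0$ for $z\ge y_1$. Then $\mathbf X=\int_0^\infty\boldsymbol\xi(z)\,dz$ and $C(\boldsymbol\xi(z))=\sum_kB_k\mathbf 1[z<y_k]$. For $\psi=\psi_r$ with any $r\ge1$, it follows that
$$W_r(\mathbf y)=\sum_jw_jM_j,\qquad M_j:=\int_0^\infty\psi'(z)\min\big(c,\boldsymbol\xi(z)(N(j))\big)\,dz.$$

**A tangent bound.** For $T\ge0$, let $\tau_T$ be the tangent line to $\psi$ at $T$. Let $\Psi_T$ equal $\tau_T$ on $[0,T]$ and $\psi$ on $[T,\infty)$. Fix $j$ and $Z\subseteq N(j)$ with $d:=c-|Z|\ge1$, and put $y:=\mathbf X(N(j)\setminus Z)/d$. We claim that
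$$M_j\le d\,\tau_T(y)+\sum_{i\in Z}\Psi_T(X_i).\tag{6}$$

Since $\Psi_T'=\min(\psi',\psi'(T))$, the integrand of $M_j$ is at most
$$c\,\big(\psi'(z)-\psi'(T)\big)^++\Psi_T'(z)\sum_{i\in Z}\xi_i(z)+\psi'(T)\sum_{i\in N(j)\setminus Z}\xi_i(z).$$
The first term integrates to $c\,\tau_T(0)$ and the last to $\psi'(T)\cdot d\cdot y$. For $i\in Z$, we have $0\le\xi_i\le1$ and $\Psi_T'$ is nonincreasing, so
$$\int_0^\infty\Psi_T'\,\xi_i\le\int_0^{X_i}\Psi_T'=\Psi_T(X_i)-\tau_T(0).$$
Adding these bounds proves (6).

**Mixture.** Take $r=c$, $Z=\emptyset$, and $T=y$ in (6), and sum over $j$. This case does not use $\xi_i\le1$.

**Truncation.** We have $\mathbf x\ge\int_0^1\boldsymbol\xi(z)\,dz$. By monotonicity and concavity, $C(\mathbf x)\ge\sum_kB_k\min(1,y_k)\ge W_c(\mathbf y)$. Now use $F\ge\alpha_cC$.

**Saved budget.** Let $r\in\{2,3\}$ with $r\le c$, and put $o_i:=\min(1,(X_i-1)^+)$. Write $F(\mathbf x)=\sum_jw_jF_j$, where $F_j$ is the expected reward of node $j$.

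Fix $j$, and let $Z=\{i\in N(j):X_i\ge1\}$ and $s=|Z|$. If $s\ge c$, then $F_j=c\ge M_j$. Otherwise, with $d$ and $y$ as above, (2) gives $F_j\ge s+d\psi_d(y)$. We show that in this case
$$M_j\le F_j+\frac18\sum_{i\in Z}o_i.\tag{7}$$

On $T\ge1$, the value $\tau_T(1)$ increases continuously from $\alpha_r<7/8$ to $1$. Define $T_0>1$ by $\tau_{T_0}(1)=7/8$, and let
$$\eta(T):=\begin{cases}1/8&\text{if }T\le T_0,\\1-\tau_T(1)&\text{if }T\ge T_0.\end{cases}$$
For all $X\ge1$ and $T\ge0$,
$$\Psi_T(X)\le1-\eta(T)+\tfrac18\min(1,X-1).$$
For $X\ge T$, this follows from Lemma A.1(1) and $\eta\le1/8$. On $1\le X\le T$, the left side is affine, the right side is concave, and the inequality holds at both endpoints.

By (6), inequality (7) follows once we find a $T$ with
$$d\,\tau_T(y)-s\,\eta(T)\le d\,\psi_d(y).\tag{8}$$
Define $y^*\ge T_0$ by $(s+dy^*)/c=T_0$.

*Case 1 ($y\le T_0$).* Take $T=y$. Since $s=c-d\ge(r-d)^+$, Lemma A.1(2) gives (8).

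*Case 2 ($y\ge y^*$).* Take $T=(s+dy)/c\ge T_0$. The left side of (8) equals $c\psi_r(T)-s$. Applying Jensen's inequality to the first of two independent Poisson variables,
$$c\psi_r(T)\le c\psi_c(T)=\mathbb E\big[\min(c,\mathrm{Pois}(s)+\mathrm{Pois}(dy))\big]\le s+d\psi_d(y).$$

*Case 3 ($T_0\le y\le y^*$).* Take $T=T_0$. The left side of (8) is affine in $y$ and the right side is concave. Cases 1 and 2 give the inequality at the two endpoints.

This proves (7). Now let $Z_\theta=\{i:o_i>\theta\}$ for $\theta\in[0,1]$. A node with $s<c$ has fewer than $c$ neighbors in each $Z_\theta$. Summing over $j$ and applying (1),
$$W_r(\mathbf y)-F(\mathbf x)\le\frac18\int_0^1C(Z_\theta)\,d\theta\le p\int_0^1|Z_\theta|\,d\theta+\sum_k(B_k/8-p)^+.$$
Finally, $\int_0^1|Z_\theta|\,d\theta=\sum_io_i\le|\mathbf X|-|\mathbf x|$. ∎

## B Analysis for Section 4

### B.1 Proof of Lemma 4.2

We drop the subscript $r$. We have $\mu=2-\log3=0.90138\ldots$ for $r=2$, and $\mu=3-\log8.5=0.85993\ldots$ for $r=3$.

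**Case 1 ($u\ge\alpha$).** Here $\psi(y)\ge1-e^{-y}\ge ye^{-y/2}\ge yu$.

**Case 2 ($u\le1/8$).** Here $y\ge(\log8)/\mu>2.3$. The right side of the lemma is
$$\alpha+\frac18+(y-2)e^{-\mu y}\le\alpha+\frac18+\frac{\sigma^2}{e\mu}.$$
This is below $0.922$ for $r=2$ and below $0.978$ for $r=3$. In comparison, $\psi_2(2.3)>0.966$ and $\psi_3(2.3)>0.986$.

**Case 3 ($1/8\le u\le\alpha$).** We need $g(y):=e^{\mu y}(\psi(y)-\alpha)-(y-1)\ge0$. Since $g(1)=0$ and $g'(1)=e^\mu\sigma-1=0$, it suffices to show that $g$ is convex on $[0,\infty)$.

For $r=2$, differentiation gives
$$e^{(2-\mu)y}g''(y)=2\mu^2e^{2(y-1)}+\mu(2-\mu)-(2-\mu)^2y\ \ge\ 1.62e^{2(y-1)}+0.99-1.21y.$$
This is clearly positive for $y\le0.8$. For larger $y$, use $e^{2(y-1)}\ge2y-1$.

For $r=3$, differentiation gives
$$e^{(3-\mu)y}g''(y)=\tfrac92\mu^2e^{3(y-1)}+\mu(2-\mu)+2\mu(3-\mu)y-\tfrac32(3-\mu)^2y^2.$$
With $z=y-1$, this is at least $3.32e^{3z}-Q$, where
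$$Q=6.87y^2-3.68y-0.98=2.21+10.06z+6.87z^2.$$

- For $0\le y\le2/3$, the convex function $Q$ is negative, since it is negative at both endpoints.
- For $-1/3\le z\le0$, the bound $e^{3z}\ge1+3z$ leaves $1.11-0.1z-6.87z^2>0$.
- For $z\ge0$, the bound $e^{3z}\ge1+3z+\frac92z^2$ leaves $1.11-0.1z+8.07z^2>0$. ∎

### B.2 Proof of Lemma 4.4

Draw independent uniform thresholds $\zeta_i\in[0,1]$. For each integer $\ell\ge1$ with $\ell^5\le K$, let $A_\ell=\{i:\zeta_i\le\bar x_i(\ell^5)\}$, and let $\Gamma_\ell$ be the first $\ell^4$ greedy items. The sets $U_\ell=\Gamma_\ell\cup A_\ell$ are nested. Their mean values satisfy
$$m_\ell:=\mathbb E[C(U_\ell)]\ge\max\big(\rho v_{\ell^5},\,C(\Gamma_\ell)\big)>0.$$

**Concentration.** Put $\Delta_i=C(U_\ell)-C(\Gamma_\ell\cup(A_\ell\setminus\{i\}))$. Submodularity and the greedy rule give $0\le\Delta_i\le C(\Gamma_\ell)/\ell^4$ and $\sum_i\Delta_i\le C(U_\ell)$.

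The Efron–Stein inequality [6, Theorem 3.1] says that a function $Y$ of independent variables satisfies $\mathrm{Var}(Y)\le\sum_i\mathbb E[(Y-Y_i)^2]$ whenever $Y_i$ does not depend on the $i$-th variable. Hence $\mathrm{Var}(C(U_\ell))\le m_\ell^2/\ell^4$. Also $\mathrm{Var}(|A_\ell|)\le\ell^5$. Therefore
$$\Xi:=\sum_\ell\left[\ell^2\Big(\frac{C(U_\ell)}{m_\ell}-1\Big)^2+\frac{(|A_\ell|-\mathbb E|A_\ell|)^2}{\ell^8}\right]$$
has expectation at most $\sum_\ell(\ell^{-2}+\ell^{-3})<4$.

**Derandomization.** Each $\zeta_i$ matters only through the first $\ell$, if any, with $i\in A_\ell$. Conditional expectations of $\Xi$ require only the first two moments of $|A_\ell|$ and the joint distribution of the coverage counts of two right nodes. Dynamic programming computes these in polynomial time. Fixing the thresholds one at a time gives an outcome with $\Xi\le4$. For every $\ell$, this outcome satisfies
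$$C(U_\ell)\ge(1-2/\ell)m_\ell,\qquad|U_\ell|\le\ell^5+3\ell^4\le(\ell+1)^5.$$

**The ranking.** List $U_1$, then $U_2\setminus U_1$, and so on, followed by the remaining items. For $k\ge3^5$, take $\ell=\lfloor k^{1/5}\rfloor-1$. Then $U_\ell\subseteq S_k$, and concavity gives $v_{\ell^5}\ge(\ell^5/k)v_k$. Thus
$$C(S_k)\ge\rho\,(1-2/\ell)(1-2k^{-1/5})^5\,v_k.$$
The error term absorbs smaller $k$. ∎

## C Analysis for Section 5

### C.1 Proof of Theorem 5.2: Algorithms

With repetition, solve the LPs for $k\le K$ without the constraints $x_i\le1$, and scale the weights so that $B_1=1$. Computing $\mathrm{val}_c(\mathbf B)$ means maximizing an explicit Lipschitz concave function over a bounded polytope. We can therefore find a rational schedule of value at least $\rho_c-1/K$ in polynomial time.

Its mixtures $\mathbf X(t)$ are nondecreasing and satisfy $|\mathbf X(t)|\le t$. By Lemma 3.2, $P(\mathbf X(t))\ge(\rho_c-1/K)v_t$. Replace each left node $i$ by $K$ copies, each with fractional value $X_i(t)/K\le1$. This preserves $P$ and the LP values for budgets up to $K$. Since $F\ge P$, Lemma 4.4 applies.

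Without repetition, take $K=n$, keep the constraints $x_i\le1$, and use the truncation bound of Lemma 3.2 instead. ∎

### C.2 A gadget that is hard at every budget

We use the following form of Label Cover [2, Proposition 3.2]. An instance has a regular $h$-uniform hypergraph $(V,\mathcal E)$ and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e\in\mathcal E$. For all fixed $h\ge2$ and $\delta>0$, there is a constant size $|\Sigma'|$ for which it is NP-hard to distinguish these cases:

- **YES.** Some labeling $V\to\Sigma$ makes all $h$ projected labels equal on every hyperedge.
- **NO.** Under every labeling, at most a $\delta$ fraction of hyperedges have two vertices with equal projected labels.

The next lemma adapts the reduction of [2, 7] to all budgets and all shifts of the reward. For integers $a\ge0$, write $f_a(x)=\min(c,a+x)$.

**Lemma C.1.** *Fix $\varepsilon>0$. Given a bipartite graph $H$ and an integer $q$, it is NP-hard to distinguish these cases, where $j$ is a uniformly random right node:*

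- ***YES.*** *Some set of $q$ left nodes covers every right node $c$ times.*
- ***NO.*** *For every multiset $S$ of left nodes and every $a$,*
$$\mathbb E_j\big[f_a(|S\cap N(j)|)\big]\le\mathbb E\big[f_a(\mathrm{Pois}(c|S|/q))\big]+\varepsilon.$$

*Both properties are preserved when $H$ is replaced by $l$ disjoint copies and $q$ by $lq$.*

*Proof.* **Parameters.** Choose $M$ with $c\psi_c(M)\ge c-\varepsilon$. Choose $h>c$ so that $\lambda:=-\log(1-c/h)$ satisfies $(\lambda h-c)M\le\varepsilon/2$. Put $\eta=\varepsilon/(4c)$, $D=hM/\eta$, and $\delta=\eta/D^2$.

**Construction.** The left nodes are pairs $(v,\beta)\in V\times\Sigma$, and $q=|V|$. The right nodes are all pairs $(e,g)$, where $e\in\mathcal E$ and $g$ maps $\Sigma'$ to $c$-element subsets of $e$. Join $(v,\beta)$ to $(e,g)$ if $v\in e$ and $v\in g(\pi_{e,v}(\beta))$. A YES labeling covers each right node exactly $c$ times.

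**Soundness.** Let $y=|S|/q$. If $y\ge M$, the claimed upper bound is at least $c$, so assume $y<M$. Let $n_e$ count the members of $S$ at vertices of $e$, with multiplicity. By regularity, $\mathbb E_e[n_e]=hy$. So at most an $\eta$ fraction of hyperedges have $n_e>D$.

Say that $e$ *collides* if two distinct vertices of $e$ carry labels in $S$ with the same projection. Give each vertex a uniformly random label among those it carries in $S$, or an arbitrary label if it has none. A colliding hyperedge with $n_e\le D$ then has two equal projected labels with probability at least $D^{-2}$. Hence such hyperedges form at most a $\delta D^2=\eta$ fraction.

Fix any remaining hyperedge and draw $g$ uniformly. The coverage count of $(e,g)$ is $\sum_bm_bI_b$, where $b$ ranges over the projected labels that occur, $\sum_bm_b=n_e$, and the $I_b$ are independent $\mathrm{Ber}(c/h)$ variables.

A concave function lies above its chord on $[0,m_b]$. So replacing each $m_bI_b$ by $\mathrm{Bin}(m_b,c/h)$ cannot decrease the expectation of $f_a$. Moreover, $\mathrm{Bin}(n_e,c/h)$ is stochastically dominated by $\mathrm{Pois}(\lambda n_e)$.

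The function $\Phi(x)=\mathbb E[f_a(\mathrm{Pois}(x))]$ is nonnegative, concave, and $1$-Lipschitz. Therefore
$$\mathbb E_j\big[f_a(|S\cap N(j)|)\big]\le\mathbb E_e[\Phi(\lambda n_e)]+2c\eta\le\Phi(\lambda hy)+\varepsilon/2\le\Phi(cy)+\varepsilon.$$
The statement about disjoint copies follows from the concavity of $\Phi$. ∎

### C.3 Proof of Theorem 5.2: Hardness

Suppose a polynomial-time algorithm has ranking ratio $\rho>\rho_c$. Since $\mathrm{val}_c$ is continuous in $\mathbf B$, we can fix $\gamma>0$ and a rational $\mathbf B$ of length $K$ with $\mathrm{val}_c(\mathbf B)\le\rho-3\gamma$. Apply Lemma C.1 with $\varepsilon=\gamma/K^2$. By taking disjoint copies, we may assume $q$ is at least the algorithm's threshold $k_0$ for error $\gamma$.

**Construction.** For $l\le K$, let $H_l$ consist of $l$ fresh copies of $H$, with left side $L_l$ and right side $R_l$. The new instance has left side $L_1\cup\dots\cup L_K$.

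For each $k\le K$, it has a layer of right nodes $R_k\times\dots\times R_K$, with total weight $B_k$ spread uniformly. The node $(j_k,\dots,j_K)$ is adjacent to $N(j_k)\cup\dots\cup N(j_K)$. Since $K$ is constant, the instance has polynomial size. With repetition, we use the horizon $Kq$.

**YES case.** For each $t\le K$, some $tq$ nodes of $L_t$ cover every node in layers $1,\dots,t$ exactly $c$ times. So $\mathrm{OPT}_{tq}\ge cv_t$, and the algorithm achieves
$$C(S_{tq})\ge(\rho-\gamma)\,cv_t\qquad\text{for every }t\le K.$$

**NO case.** Given any ranking, put $\theta_l(t)=|S_{tq}\cap L_l|/(lq)$. These numbers are nondecreasing in $t$, and $\sum_ky_k(t)=\sum_ll\,\theta_l(t)=t$. They therefore form a schedule.

The coverage count of a random node in layer $k$ is a sum of independent counts from $H_k,\dots,H_K$. Condition on all but one of them and apply Lemma C.1, with $a$ equal to the sum of the others. This replaces the count from $H_l$ by $\mathrm{Pois}(c\,\theta_l(t))$ with error at most $\varepsilon$. After replacing all of them,
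$$C(S_{tq})\le\sum_kB_k\big(c\,\psi_c(y_k(t))+K\varepsilon\big)\le c\sum_kB_k\psi_c(y_k(t))+\gamma.$$
Since $\mathrm{val}_c(\mathbf B)\le\rho-3\gamma$ and $cv_t\ge1$, it follows that
$$C(S_{tq})\le(\rho-2\gamma)\,cv_t\qquad\text{for some }t\le K.$$

Evaluating these $K$ prefixes distinguishes the two cases, so $\mathrm P=\mathrm{NP}$. ∎
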